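# Do-Calculus, Not Finitely Axiomatized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Englberger and Dhami show that the do-calculus of a graphical abstraction is sound for the underlying causal Bayesian network, and they leave open whether this extends to general Markov categories. It extends to categories with conditionals. We show that it fails in general and that no finite list of information flow axioms repairs it. Given finitely many universal axioms that hold for Markov kernels between standard Borel spaces, we construct a Markov category satisfying them and a causal model in it that violates all three rules. Every conditional distribution in the violated instances exists. The construction also gives an explicit hierarchy: Rule 1 can be valid on all graphs with at most $n$ nodes while all three rules fail on a graph with $20n+19$ nodes. Standard Borel spaces cannot be replaced by finite sets, since a single axiom of finite probability implies Rule 1 on all graphs.

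## 1 INTRODUCTION

This paper studies how far the do-calculus extends from causal Bayesian networks to causal models in Markov categories. Englberger and Dhami (2025) define causal abstractions over an arbitrary Markov category. Their Theorem 4.1, which generalizes a result of Anand et al. (2023), says that the rules of Pearl (1995), read off a high-level graph, are correct for the low-level model. They prove it for Markov kernels and propose the general case as future work.

A rule equates two conditional distributions, so it can fail merely because one of them does not exist. We ask whether it is correct when both exist. Categorical probability often replaces the existence of conditionals by an *information flow axiom*, such as positivity or causality (Fritz, 2020; Fritz et al., 2023). Our main result, Theorem 3.1, shows that this cannot be done for the do-calculus, even with any finite number of further universal axioms that are true in measure-theoretic probability.

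The closest earlier results are positive. Fritz and Klingler (2023) prove the d-separation criterion in Markov categories with conditionals. Yin and Zhang (2022) isolate a core of the do-calculus that holds in every Markov category. On the negative side, the known non-causal categories invalidate Rule 1 on a chain (Example 2.1). We know of no earlier counterexample that satisfies causality.

Our counterexample is a protocol in which two parties agree on a secret key by public discussion. Markov kernels cannot do this. They can imitate it if the parties cheat in one round, and we arrange that the resulting equations do not depend on which round this is. A finite list of axioms cannot inspect all rounds of a long protocol. Section 4 gives the complementary positive results and credits the ideas we borrow.

## 2 MARKOV CATEGORIES AND THE DO-CALCULUS

A **Markov category** is a symmetric monoidal category with terminal unit whose objects carry compatible commutative comonoids, called copying and discarding (Fritz, 2020). We suppress coherence isomorphisms. The categories Stoch, BorelStoch and FinStoch consist of Markov kernels between measurable spaces, standard Borel spaces and finite sets, respectively.

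We write string diagrams as products such as $k(y|w)\,p(w)$. A repeated variable is copied, a sum discards a variable, and $\delta(y|z)$ is the identity. A state $u$ is **deterministic** if $u(y)u(z)=\delta(y|z)u(z)$. A Markov category **has conditionals** if every morphism $f(a,v|w)$ factors as $k(a|v,w)\,m(v|w)$. BorelStoch has conditionals.

**Definition 2.1.** A **causal model** over a DAG $H$ in a Markov category $M$ is a Markov functor $F:\mathrm{Free}_H\to M$. Equivalently, it assigns to each node an object and a mechanism from the objects of its parents. Turning the nodes $X$ into inputs and composing the other mechanisms gives the interventional distributions $p(y,w|do(x))$. A **version** of $p(Y|do(X),W)$ is a morphism $k$ with
$$p(y,w|do(x))=k(y|w,x)\,p(w|do(x)).$$

**Definition 2.2.** Let $X,Y,Z,W$ be disjoint sets of nodes. An overline deletes incoming edges and an underline deletes outgoing edges. Put $G=H_{\overline X}$, and let $Z(W)$ consist of the nodes of $Z$ that are not ancestors of $W$ in $G$. The rules are:

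1. $p(Y|do(X),Z,W)=p(Y|do(X),W)$ if $Y\perp Z\mid X,W$ in $G$.
2. $p(Y|do(X),do(Z),W)=p(Y|do(X),Z,W)$ if $Y\perp Z\mid X,W$ in $G_{\underline Z}$.
3. $p(Y|do(X),do(Z),W)=p(Y|do(X),W)$ if $Y\perp Z\mid X,W$ in $G_{\overline{Z(W)}}$.

An instance **holds** if its two sides have a common version, which in Rules 1 and 3 ignores $Z$. It is **violated** if both sides have versions but they have no common one.

Asking for a common version is the usual way to handle null sets; compare Forré (2021). We treat unobserved confounders as ordinary nodes outside $X,Y,Z,W$.

A graphical abstraction $H$ of $L$ comes with a functor $\iota:\mathrm{Free}_H\to\mathrm{Free}_L$ that sends interventional distributions to those of the corresponding clusters (Englberger and Dhami, 2025, Proposition 3.1). Their theorem for a model $F$ over $L$ is therefore the do-calculus for $F\iota$. Since $H=L$ is allowed, extending it to $M$ amounts to proving the do-calculus in $M$.

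**Definition 2.3.** An **axiom** consists of a finite signature $\Sigma$ of sorts and boxes, together with a Boolean combination $\varphi$ of equations between string diagrams over $\Sigma$. A Markov category **satisfies** it if $\varphi$ is true for every assignment of objects to the sorts and morphisms to the boxes.

Positivity, causality and all other quasi-identities are axioms in this sense. The existence of conditionals is not, because it asserts that a morphism exists.

**Example 2.1.** Call Rule 1 **valid** on $H$ in $M$ if, for every instance and all mechanisms of the non-intervened nodes, every version of the right side is a version of the left side. For fixed $H$ this is a finite list of axioms, and it excludes violations of Rule 1. On the chain $X\to Z\to W\to Y$, for versions that ignore $X$, it is the **causality** axiom (Fritz, 2020, Definition 11.31).

The hypothesis of each rule describes two parties who communicate only in public. Call the nodes of $W$ **public**, and in Rule 2 also those of $Z$.

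**Lemma 2.1.** *Under the hypothesis of any rule, there is an ancestrally closed set $N$ of $G$ containing $X$, $Y$ and the public nodes, and containing $Z$ in Rule 1. It has a partition $N\setminus X=N_A\sqcup N_B$ such that $Y\subseteq N_A$, $Z\cap N_A=\emptyset$, and every edge between the two parts starts at a public node.*

*Proof.* See appendix A.1. ∎

## 3 Categorically Refuting the Do-Calculus

### 3.1 Main results

We construct a Markov category $C_r$ for each $r\ge14$.

**Theorem 3.1.** *Each $C_r$ contains a causal model over a DAG with $2r+3$ nodes that violates all three rules. Every finite list of axioms satisfied by* BorelStoch *is satisfied by $C_r$ for all sufficiently large $r$.*

This covers all axioms true in Stoch and all axioms implied by the existence of conditionals. For the axioms of Example 2.1 we obtain a linear bound on $r$.

**Theorem 3.2.** *If $r\ge10n+8$, then Rule 1 is valid in $C_r$ on every DAG with at most $n$ nodes.*

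*Proof.* See appendix A.4. ∎

In $C_{10n+8}$, Rule 1 is therefore correct whenever it is read off an abstraction with at most $n$ nodes, however large the low-level model is. It fails on a graph with $20n+19$ nodes. In particular, $C_{48}$ is causal and violates all three rules on 99 nodes.

### 3.2 A protocol and its diagrams

Let $\mathcal D_r$ be the free Markov category on the objects $P_1,\dots,P_r$ (**memories**), $W_1,\dots,W_r$ (**messages**) and $K$ (**keys**). Its boxes are
$$s_t:P_{t-2}\otimes W_{t-1}\to P_t\otimes W_t\qquad(1\le t\le r),$$
where $P_{-1}=P_0=W_0=I$, and two key boxes $P_{r-1}\to K$ and $P_r\to K$. We call $t$ the **level**. One party acts at odd levels and the other at even levels.

The morphisms of $\mathcal D_r$, called **diagrams**, are finite acyclic wirings of boxes in which a wire may be read any number of times. They are taken up to isomorphism and removal of boxes with no path to an output (Fritz and Liang, 2023).

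**Definition 3.1.** The Markov functor $\Phi:\mathcal D_r\to\mathrm{BorelStoch}$ is defined as follows. Every wire carries either an error symbol $\bot$ or a record of real numbers. A message has four public fields $(\nu,\kappa,\rho,\sigma)$. A memory has these and three private fields $(\alpha,\beta,\theta)$. A key has three fields.

A box that receives $\bot$ outputs only $\bot$. For $t\ge3$, the box $s_t$ also does so unless it passes the **test**
$$\kappa(\text{message})=\nu(\text{memory}).$$
Otherwise $s_t$ takes the public fields from the message and the private fields from the memory, with zeros for an absent input. It sets $\kappa:=\nu$ and then replaces $\nu$ by a fresh standard Gaussian, its **nonce**. For $t\le4$ it draws a second fresh standard Gaussian $\xi_t$ and sets
$$\alpha:=\xi_1\ \ (t=1),\qquad \beta:=\xi_2\ \ (t=2),\qquad \rho:=\alpha+\xi_3\ \ (t=3),\qquad \sigma:=\beta+\xi_4\ \ (t=4).$$
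It outputs the record as memory and the public part as message. A key box outputs $(2\alpha-\rho,\ 2\beta-\sigma,\ \theta)$.

At odd levels we call $\alpha$ the **own secret** and $\beta$ the **foreign secret**. At even levels the roles are reversed.

**Definition 3.2.** Let $e$ be an output of a diagram $D$. If $e$ is an input wire, or a key box applied to one, its **chain** is empty, it is **live**, and that wire is its only **source**.

Otherwise $e$, or the memory from which the key $e$ is computed, leaves an $s_t$-box $v_t$. Follow message inputs backwards until reaching an $s_1$-box or an input wire. This gives the **chain** $v_i,\dots,v_t$, with **start** $i$ and **end** $t$. The output is **live** if every $v_m$ on the chain with $m\ge3$ takes its memory

- from $v_{m-2}$ when $m-2\ge i$, and
- from an input wire of $D$ when $m-2<i$.

Its **sources** are then the input wires entering the chain. There are at most three, of types $W_{i-1}$, $P_{i-2}$ and $P_{i-1}$. An output that is not live is **dead** and has no sources.

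**Lemma 3.1.** *Fix an input of $\Phi(D)$. A dead output is almost surely $\bot$. A live output differs from $\bot$ exactly when its sources satisfy its **guard**: none is $\bot$, and the at most two tests that compare source fields succeed. It is then a linear function of its sources and of the noises of those boxes among $v_1,\dots,v_4,v_{t-1},v_t$ that lie on its chain.*

*Proof.* Almost surely the nonces differ from each other and from all input fields. If $e\ne\bot$, every box on its chain passes its test. The field $\kappa$ tested at $v_m$ is the nonce of $v_{m-2}$ if $m-2\ge i$, and a field of the input message otherwise. The field $\nu$ of a memory is the nonce of the box that produced it, or an input field. Hence $e$ is live.

On a live chain, the tests with $m-2\ge i$ pass automatically. The remaining claims follow from Definition 3.1. ∎

The all-zero input satisfies every guard. Along a live chain, boxes of the same parity have the same own secret.

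### 3.3 The category $C_r$

Call $j$ **admissible** if $4\le j\le r-2$. We now let the parties exchange their secrets between levels $j$ and $j+1$.

**Definition 3.3.** For admissible $j$, the kernel $\Phi_j(D)$ first runs $\Phi(D)$. It then modifies each live memory or key output that differs from $\bot$ and whose chain satisfies $i\le j<t$. For a memory, the foreign secret is replaced by the own secret of $v_{t-1}$. A key is recomputed from the memory so modified. Each **replacement** affects only that output.

The assignment $\Phi_j$ preserves tensor products and marginals, and agrees with $\Phi$ on diagrams without boxes. It does not preserve composition. The construction rests on the next two lemmas.

**Lemma 3.2.** *Whether $\Phi_j(D)=\Phi_j(D')$ does not depend on the admissible $j$. The equality holds if it holds for all marginals on at most two outputs.*

*Proof.* See appendix A.2. ∎

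**Lemma 3.3.** *Let $O$ be a set of outputs of $D_2$. Suppose that no live output in $O$ has a chain in $D_2$ starting at $j+1$ or $j+2$. Then $\Phi_j(D_2\circ D_1)$ and $\Phi_j(D_2)\circ\Phi_j(D_1)$ have the same marginal on $O$.*

*Proof.* See appendix A.3. ∎

Write $D\approx D'$ for the relation of Lemma 3.2 between parallel diagrams.

**Proposition 3.1.** *For $r\ge14$, the relation $\approx$ respects tensor products and composition. Hence $C_r:=\mathcal D_r/{\approx}$ is a Markov category.*

*Proof.* Tensor products are preserved by $\Phi_j$. Let $D_1\approx D_1'$ and $D_2\approx D_2'$, and fix at most two outputs. Their chains in $D_2$ and $D_2'$ exclude at most eight of the $r-5\ge9$ admissible values from Lemma 3.3. For a remaining $j$, the two composites have the same marginal on these outputs. By Lemma 3.2, applied to the marginals, this is true for every admissible $j$. The composites are therefore equivalent. ∎

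### 3.4 Violating the three rules

Let $H_r$ have the nodes $A_1,\dots,A_r,W_1,\dots,W_r,Y,Z,V$ and the edges
$$A_t\to W_t,\qquad W_t\to A_{t+1},\qquad A_t\to A_{t+2},\qquad A_r\to Y,\qquad A_{r-1}\to Z\to V.$$
Define a causal model in $C_r$ as follows. The node $A_t$ carries $P_t\otimes W_t$, and its mechanism applies $s_t$ to the memory of $A_{t-2}$ and the node $W_{t-1}$. The node $W_t$ is the message part of $A_t$. The nodes $Y$ and $Z$ apply the key boxes, and $V$ copies $Z$.

**Proposition 3.2.** *This model violates all three rules.*

*Proof.* Put $W=\{W_1,\dots,W_r\}$ and $X=\emptyset$. Assign $A_t$ and $W_t$ to the side given by the parity of $t$. Put $Y$ on the side of $A_r$, and $Z,V$ on the other side. Every edge between the sides starts in $W$. Hence both $W$ and $W\cup\{V\}$ d-separate $Y$ from $Z$, in $H_r$ and after any deletion of edges.

Under $\Phi_j$, both keys equal $(\xi_1-\xi_3,\ \xi_2-\xi_4,\ 0)$. The messages contain only zeros, nonces, $\xi_1+\xi_3$ and $\xi_2+\xi_4$, so they are independent of the key. With $u:=p(Y)$, we obtain in $C_r$
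$$p(y,z,w)=\delta(y|z)\,u(z)\,p(w).\tag{1}$$
The state $u$ is not deterministic, as evaluation under $\Phi_j$ shows.

Intervening on $Z$ does not change $p(y,w)=u(y)p(w)$. Thus (1) supplies the following versions.

| Rule | Left side | Version | Right side | Version |
|---|---|---|---|---|
| 1 | $p(Y\mid Z,W)$ | $\delta(y\mid z)$ | $p(Y\mid W)$ | $u(y)$ |
| 2 | $p(Y\mid do(Z),W)$ | $u(y)$ | $p(Y\mid Z,W)$ | $\delta(y\mid z)$ |
| 3 | $p(Y\mid do(Z),W,V)$ | $u(y)$ | $p(Y\mid W,V)$ | $\delta(y\mid v)$ |

In each row, after renaming $v$ as $z$ in the last, a common version $k$ would satisfy
$$k(y|z,w)\,p(w)=u(y)\,p(w),\qquad k(y|z,w)\,u(z)\,p(w)=\delta(y|z)\,u(z)\,p(w).$$
Multiply the first equation by $u(z)$, compare with the second, and discard $w$. This gives $u(y)u(z)=\delta(y|z)u(z)$, a contradiction. ∎

The contradiction uses only (1) and the nondeterminism of $u$. The violations therefore persist in every Markov category that contains $C_r$ faithfully.

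### 3.5 Proof of Theorem 3.1

By Proposition 3.2, it remains to treat a single axiom $(\Sigma,\varphi)$ satisfied by BorelStoch. Suppose it fails in $C_r$ for infinitely many $r$. Fix a nonprincipal ultrafilter on these $r$, to which "almost all" will refer. Lift the failing assignments to Markov functors $J_r:\mathrm{Free}(\Sigma)\to\mathcal D_r$. We construct a failing assignment in BorelStoch.

***Limit kernels.*** For an object $S$ of $\mathrm{Free}(\Sigma)$, let $E(S)$ be the ultraproduct of the sets of positions in the words $J_r(S)$. Then $E(S\otimes T)=E(S)\sqcup E(T)$. Each element is a memory, a message or a key for almost all $r$, so it has a value space. Let $\Omega(S)$ be the product of these measurable spaces.

Let $f:S\to T$ and $e=(e_r)\in E(T)$. By Lemma 3.1, the value of the output $e_r$ of $J_r(f)$, with or without replacement, is given by one of finitely many Borel formulas. The list of formulas does not depend on $r$, since above level 4 a box behaves according to its parity alone. Each formula involves at most three sources and the noises of at most six boxes. The same formula applies for almost all $r$, and its arguments define elements of $E(S)$ and of the ultraproduct of the sets of boxes.

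Attach independent Gaussian noises to the elements of that ultraproduct of boxes. Call a sequence of integers *bounded* if it is constant for almost all $r$. Evaluate the formula for $e$, making the replacement for a live memory or key exactly when *the start of its chain is bounded and the end is not*. This defines a Markov kernel $\Psi(f):\Omega(S)\to\Omega(T)$ with the following property.

> $(*)$ Let $O\subseteq E(T)$ be finite. For every sufficiently large fixed $j$ and almost all $r$, the $O$-marginal of $\Psi(f)$ equals the $O_r$-marginal of $\Phi_j(J_rf)$, as a kernel on the finitely many sources. Moreover, no output in $O_r$ has a chain starting at $j+1$ or $j+2$.

To see this, take $j\ge4$ above all bounded starts and ends occurring in $O$. The unbounded ones exceed $j+2$ for almost all $r$, so $i\le j<t$ is exactly our condition for replacement. Finitely many elements of an ultraproduct also have the same pattern of equalities as their components for almost all $r$. Thus sources and noises are shared in the same way on both sides.

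***Functoriality.*** By construction, $\Psi$ preserves tensor products, identities, symmetries, copying and discarding. Consider a composite $g\circ f$ and a finite set $O$ of outputs. Let $O'$ be the finite set of their sources in $g$. Apply $(*)$ with one $j$ to $(g,O)$, $(f,O')$ and $(g\circ f,O)$. Lemma 3.3 shows that $\Psi(g\circ f)$ and $\Psi(g)\circ\Psi(f)$ agree on $O$. Finite marginals determine a measure on a product, so $\Psi$ is a Markov functor into Stoch.

***Equations.*** Let $f=g$ be an equation occurring in $\varphi$. If $J_rf\approx J_rg$ for almost all $r$, then $(*)$ gives $\Psi(f)=\Psi(g)$. Otherwise, for almost all $r$, Lemma 3.2 provides at most two outputs on which the marginals differ for *every* admissible $j$. By $(*)$, the kernels $\Psi(f)$ and $\Psi(g)$ differ on the corresponding elements of the ultraproduct. Call these elements witnesses.

***Standard Borel spaces.*** For the sorts $S$ of $\Sigma$, choose countable subsets of $E(S)$ that contain all witnesses and are closed under taking sources in the boxes of $\Sigma$. This is possible because $\Sigma$ is finite and each output has at most three sources. Let $\pi$ denote the projections onto the resulting countable products, which are standard Borel.

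For each box $g$ of $\Sigma$, closure gives a kernel $\Psi'(g)$ with $\Psi'(g)\circ\pi=\pi\circ\Psi(g)$. The projections are deterministic, so this identity extends to all string diagrams. They are surjective and retain the witnesses. Hence each equation of $\varphi$ has the same truth value under $\Psi'$ as in $C_r$ for almost all $r$. So $\varphi$ fails in BorelStoch, a contradiction. ∎

## 4 Relation to Prior Perspectives

### 4.1 Conditionals and categorical d-separation

With conditionals, the question of Englberger and Dhami has the expected positive answer. The case of Rule 1 is the soundness of d-separation, due to Fritz and Klingler (2023). We include a short proof that covers all three rules.

**Proposition 4.1.** *In a Markov category with conditionals, every instance of the three rules holds, and Rule 1 is valid on every DAG.*

*Proof.* See appendix A.5. ∎

The validity of Rule 1 on all DAGs is thus an *infinite* list of axioms of BorelStoch. Finiteness cannot be dropped from Theorem 3.1.

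### 4.2 Finite probability and catalysis

Stein and Széles (2024) exhibit quasi-identities that hold in finite probability and fail in BorelStoch. The distinction also matters here. Consider a state $c(a,w,b)$ with private registers $a,b$ and a public register $w$. In a **round**, each party reads its own register and $w$, updates its own register, and publishes a message. The next axiom restricts what a round can produce while returning $c$ unchanged.

**Definition 4.1.** The **catalysis axiom** concerns morphisms $c,q,f,g,k$, all with a common additional input that we suppress, and mutually inverse morphisms $h,h^{-1}$. It states that if
$$\sum_{a,w,b,m,m'}h(w_1,w'|w,m,m')\,f(a_1,a',m|a,w)\,g(b_1,b',m'|b,w)\,c(a,w,b)=c(a_1,w_1,b_1)\,q(a',w',b')\tag{2}$$
and $q(a',w')=k(a'|w')\,q(w')$, then $q(a',w',b')=k(a'|w')\,q(w',b')$.

**Theorem 4.1.** FinStoch *satisfies the catalysis axiom. In every Markov category satisfying it, Rule 1 is valid on all DAGs.*

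*Proof.* In FinStoch, fix the additional input. The isomorphism $h$ is a bijection. Let $I_c$ and $I_q$ be the conditional mutual informations between the private registers of $c$ and of $q$, given the public register. By (2), the chain rule and data processing,
$$I_c+I_q=I(a_1a';b_1b'\mid w,m,m')\le I(a_1a'm;\,b_1b'm'\mid w)\le I_c .$$
Since $I_c$ is finite, $I_q=0$, which gives the conclusion.

Now assume the axiom, take an instance of Rule 1, and apply Lemma 2.1. Order the $n$ nodes of $N\setminus X$ topologically. For $0\le l\le n$, let $c_l$ be the joint distribution of the first $l$ nodes under $do(X)$. Its three registers are the non-public nodes of $N_A$, the public nodes, and the non-public nodes of $N_B$. Put $q=c_{n+1}=p(Y,W,Z|do(X))$.

One round turns $c_l$ into $c_{l+1}$. For $l<n$, one party applies a mechanism and keeps or publishes the result. For $l=n$, both parties discard variables. Run all these rounds in parallel on $c=c_0\otimes\dots\otimes c_n$, with the input $X$ copied to each factor.

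Since $c_0$ has no outputs, the result is $c\otimes q$ up to permuting factors within each register. Absorb the private permutations into $f$ and $g$, and let $h$ be the public one. Then (2) holds, and the axiom says that every version of $p(Y|do(X),W)$ is a version of $p(Y|do(X),Z,W)$. ∎

Theorem 3.1 is therefore false with FinStoch in place of BorelStoch. The catalysis axiom fails in BorelStoch because two parties who share infinitely many fair bits can split one off. Using a product of intermediate states as a catalyst is a known device from entanglement theory (Duan et al., 2005). Monotonicity of conditional mutual information under public discussion goes back to Maurer (1993) and Ahlswede and Csiszár (1993).

### 4.3 The generic do-calculus

Yin and Zhang (2022) show that their generic calculus, together with the probability calculus, implies the full do-calculus. The generic calculus holds in every $C_r$. Theorem 3.1 thus shows that the probability calculus in their result cannot be replaced by finitely many axioms of BorelStoch. The kernel forms of the rules formalized by Sargsyan (2026) are substitution identities and do not conflict with our example.

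### 4.4 Conditional independence and key agreement

Studený (1992) showed that the implications between conditional independence statements have no finite axiomatization. That result does not affect d-separation, whose soundness follows from the finitely many semigraphoid rules (Verma and Pearl, 1988). Such derivations pass through intermediate conditional independences, and in a Markov category these assert the existence of further morphisms. Our obstruction arises when only the conditionals in the rule itself are given.

Rudich (1991) constructed oracles that separate key agreement protocols by their number of passes. This inspired the shape of our protocol. Fritz et al. (2023) use a privacy property of fresh names to refute positivity. In $C_r$, by contrast, secrecy coexists with any prescribed finite list of axioms of BorelStoch.

## 5 Conclusion

The do-calculus for graphical abstractions extends to Markov categories with conditionals. No finite list of universal axioms of standard Borel probability can replace that hypothesis, for any of the three rules.

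Our proof gives no effective bound on $r$ for a general axiom, and the constant 20 in the hierarchy is not optimized. Theorem 4.1 concerns only Rule 1. We leave open whether Rules 2 and 3 have useful universal forms that follow from the catalysis axiom.

# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Lemma 2.1

We use the following criterion (Fritz and Klingler, 2023, Proposition 28). A set $C$ d-separates $Y$ from $Z$ if and only if they are disconnected after restricting the DAG to the ancestors of $Y\cup Z\cup C$ and deleting the edges out of $C$. Nodes count as their own ancestors.

For Rules 1 and 2, let $N$ be the ancestors of $X\cup Y\cup Z\cup W$ in $G$. For Rule 3, let it be the ancestors of $X\cup Y\cup W$. Restrict $G$ to $N$ and delete the edges out of $X$ and out of public nodes. Let $N_A$ be the union of the components meeting $Y$, and let $N_B=N\setminus(X\cup N_A)$. The nodes of $X$ are now isolated, so it remains to show $Z\cap N_A=\emptyset$.

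- **Rule 1.** This is the criterion for $G$.
- **Rule 2.** A directed path can be stopped at its first node in $Z$. So $N$ is also the ancestor set in $G_{\underline Z}$, and the criterion for that graph applies.
- **Rule 3.** No node of $Z(W)$ is an ancestor of $X\cup W$ in $G$. None is an ancestor of $Y$ either, since a shortest directed path from $Z(W)$ to $Y$ would avoid $X\cup W$ and be open in $G_{\overline{Z(W)}}$. Hence $N$ misses $Z(W)$. Our graph is then a subgraph of the one in the criterion for $G_{\overline{Z(W)}}$. ∎

### A.2 Proof of Lemma 3.2

Fix an input. By Lemma 3.1, the set of outputs equal to $\bot$ is almost surely constant, and the other outputs are jointly Gaussian. This proves the statement about marginals.

For independence of $j$, we show that $\Phi_{j'}(D)$ is determined by $\Phi_j(D)$ and the types of the inputs and outputs.

***Single outputs.*** The live outputs are those that differ from $\bot$ on the zero input. An input wire is a source of a live output $e$ exactly when changing that wire from zero to $\bot$ makes $e$ equal to $\bot$. The guard can also be read off, and it does not depend on $j$.

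The types of $e$ and its sources show whether the chain is empty. If it is not, then $i=1$ when there are no sources, and otherwise the message source has type $W_{i-1}$.

For a memory or a message, the end $t$ is given by the type. For a key with $i\ge2$, the third field copies $\theta$ from the memory source with the parity of $t$, and is zero if there is no such source. This determines $t\in\{r-1,r\}$. A key with $i=1$ equals $(\xi_1-\xi_3,\xi_2-\xi_4,0)$ for both values of $t$ and all admissible $j$.

We therefore know, for every admissible $j'$, the linear formula that expresses each live output in its sources and the noises of its chain. In particular we know the means.

***Pairs of outputs.*** Covariances do not depend on the input, provided the guards hold, so we use the zero input. Let $e,e'$ be live. Put $E_m=1$ if their chains contain the same box of level $m$, and $E_m=0$ otherwise. Chains that share a box coincide below it. If one chain is empty or the starts differ, all covariances between $e$ and $e'$ vanish. Assume that both start at $i$. Then $E_m\ge E_{m+1}$ for $m\ge i$.

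Changing $j$ changes an output only by terms in its sources and in its noises $\xi_1,\xi_2$. So the covariances change by known linear combinations of $E_1$ and $E_2$. Noise terms change only if $i\le2$. In that case keys, messages and memories of level at most 4 do not depend on $j$. We may thus assume that $i\le2$ and that $e$ is a memory of level at least 5.

If $i=2$, put $\xi_1=0$ and note that $E_1=0$. Then $e$ has the fields
$$\rho=\xi_1+\xi_3,\qquad\sigma=\xi_2+\xi_4,$$
and its own secret is $\xi_1$ or $\xi_2$. Write $\xi_m'$ for the noises of $e'$. For $m=1,2$, we must recover $E_m$ whenever $\xi_m'$ occurs in a formula for $e'$.

*Case 1: $e'$ is a memory or a message.* If $\xi_1'$ occurs, then $i=1$, and $e'$ either has level at least 3 or is a memory of level 1. Accordingly it has a field $\xi_1'+\xi_3'$ or $\xi_1'$. The covariance of this field with $\rho$ is $E_1+E_3$ or $E_1$, which is positive exactly when $E_1=1$.

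If $\xi_2'$ occurs, then $e'$ either has level at least 4 or is a memory of level 2. The same argument with $\sigma$ gives $E_2$.

*Case 2: $e'$ is a key.* Its first two fields are $\xi_1'-\xi_3'$ and $\xi_2'-\xi_4'$. Their covariances with $\rho$, $\sigma$ and the own secret of $e$ give $E_1-E_3$, $E_2-E_4$, and one of $E_1,E_2$.

- Suppose $E_1$ is known, which includes the case $i=2$. Then $E_3$ is known. If $E_3=1$, then $E_2=1$. If $E_3=0$, then $E_4=0$ and $E_2=E_2-E_4$ is known.
- Suppose $E_2$ is known and $i=1$. If $E_2=1$, then $E_1=1$. If $E_2=0$, then $E_3=0$ and $E_1=E_1-E_3$ is known.

All guards, means and covariances of $\Phi_{j'}(D)$ are thus determined. ∎

### A.3 Proof of Lemma 3.3

Run both sides with the same noises. Foreign secrets never influence tests, public fields, own secrets or $\theta$, and no box reads a key. The two sides can therefore differ at $e\in O$ only through the foreign secret of $e$, or of the memory from which the key $e$ is computed. We may assume that $e\ne\bot$ and that $e$ is live in $D_2\circ D_1$, hence also in $D_2$.

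If the chain of $e$ in $D_2$ is empty, its chain in the composite is the chain of its source in $D_1$. Both sides then make the same replacement, if any.

Otherwise let $v_i,\dots,v_t$ be the chain in the composite, and let $v_c,\dots,v_t$ be its part in $D_2$. If $c\le j<t$, both sides insert the own secret of $v_{t-1}$.

In the remaining case $\Phi_j(D_2)$ makes no replacement at $e$. It passes on the foreign secret of the memory source with the parity of $t$, or zero if there is no such source. That source has level $c-1$ or $c-2$, and its chain in $D_1$ is an initial segment, possibly empty, of the chain of $e$.

- If $i\le j<t$ fails, it also fails for this segment. Neither side makes a replacement.
- If $i\le j<t$ holds, then $c>j$, so $c\ge j+3$ by hypothesis. The source exists and has level greater than $j$. Hence $\Phi_j(D_1)$ has replaced its foreign secret by the own secret of the other party. That secret is constant along the chain, so it equals the own secret of $v_{t-1}$. ∎

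### A.4 Proof of Theorem 3.2

Take an instance of Rule 1 on a DAG $H$ with at most $n$ nodes, and a version $k$ of its right side. Represent $k$ and the mechanisms by diagrams $k$ and $D_v$. Let $D$ be the composite diagram with input $X$ and with all wires of all nodes as outputs. Let $D^+$ also apply $k$ to copies of $W$ and $X$, which gives further outputs $Y^k$.

We must show that the marginals of $D^+$ on $(Y,Z,W)$ and $(Y^k,Z,W)$ are equivalent. By Lemma 3.2 it suffices to compare pairs of wires. Pairs within $Y\cup W$ agree by hypothesis, and pairs within $Z\cup W$ agree trivially. Let $e$ be a wire of $Y$, let $e^k$ be the corresponding wire of $Y^k$, and let $e'$ be a wire of $Z$.

***Choosing $j$.*** Since $H$ is acyclic, the boxes of a chain in $D$ that belong to one mechanism form a consecutive *block*. Each chain has at most $n$ blocks. Consider the chains in $D$ of $e$, of $e'$, and of the at most three sources of $e^k$ in $k$. Together with the chain of $e^k$ in $k$, they have at most $5n+1$ block starts. There are $r-5>10n+2$ admissible values, so we can choose $j$ such that none of these starts is $j+1$ or $j+2$.

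***A model in BorelStoch.*** Call a wire of a node *good* if it is dead in $D$, or if no block of its chain starts at $j+1$ or $j+2$. The wires of $X$, the wires $e,e'$ and the sources of $e^k$ are good.

Give each node $v$ the product of the value spaces of its good wires. Let its mechanism output $\bot$ on the wires that are dead in $D$, and follow $\Phi_j(D_v)$ on the others. This mechanism reads only good wires. Indeed, a wire that is live in $D$ is live in $D_v$, and its sources in $D_v$ are live in $D$, with chains that are initial segments of its own.

Apply Lemma 3.3 once per node, in topological order. It shows that the distribution of this model under $do(X)$ is the marginal of $\Phi_j(D)$ on the good wires. Let $k'$ be the $e^k$-marginal of $\Phi_j(k)$, which also reads only good wires. One more application shows that appending $k'$ gives the marginal of $\Phi_j(D^+)$ on the good wires and $e^k$.

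The hypothesis on $k$ now says that, in this model, $k'$ is a conditional distribution of the coordinate $e$ given $W$, under $do(X)$. By Proposition 4.1 for BorelStoch, $Y$ and $Z$ are conditionally independent given $W$ for every value of $X$. So $k'$ is also a conditional distribution of $e$ given $Z$ and $W$. Thus $(e,e')$ and $(e^k,e')$ have the same law under $\Phi_j(D^+)$, and the two marginals are equivalent. ∎

### A.5 Proof of Proposition 4.1

Apply Lemma 2.1. Write $a$ for the non-public variables of $N_A$, $w$ for the public variables, and $b$ for the non-public variables of $N_B$. We suppress the input $x$. We claim that there is a morphism $k$, depending only on the mechanisms of $N_A$, such that
$$p(a,w,b)=k(a|w)\,p(w,b)\tag{3}$$
for all mechanisms of $N_B$, including mechanisms that read an additional input.

Add the nodes in topological order, starting from the empty set. Let $v$ be the next node.

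- If $v\in N_B$, its mechanism does not read $a$, and we keep $k$.
- If $v\in N_A$ is not public, its mechanism has the form $f(v|a,w)$. We replace $k$ by $f(v|a,w)\,k(a|w)$.
- If $v\in N_A$ is public, conditionals give $f(v|a,w)\,k(a|w)=k'(a|w,v)\,m(v|w)$. The new joint distribution is $k'(a|w,v)\,m(v|w)\,p(w,b)$. Discarding $a$ shows that the last two factors form its marginal, so we replace $k$ by $k'$.

This proves (3). Let $k_Y$ be the $Y$-marginal of $k$. Intervening on $Z$ replaces the mechanisms of $Z\cap N\subseteq N_B$ by ones that read an additional input, so (3) holds with the same $k$ before and after the intervention. Taking marginals shows that $k_Y$ is a version of both sides of the rule.

Finally, in Rule 1, let $\tilde k$ be any version of the right side. Then $\tilde k(y|w)\,p(w)=k_Y(y|w)\,p(w)$. Multiplying by a conditional of $z$ given $w$ gives
$$\tilde k(y|w)\,p(z,w)=k_Y(y|w)\,p(z,w)=p(y,z,w).$$
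So Rule 1 is valid. ∎
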